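# Mean estimation with Gaussian accuracy in one pass and constant memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a real mean when the variance is finite but unknown. Soft-truncated averages can be computed with a running sum, but they need moment information, and their guarantees involve the second moment. The estimators known to attain the optimal Gaussian constant without such information work on the stored sample. We show that both advantages can be had together. Our estimator reads the data once, keeps a constant number of registers, and is told only the sample size and the confidence level. Its deviation bound is that of the empirical mean of Normal data, up to a constant factor in the failure probability $\delta$ and the loss of $O(\log(1/\delta))$ observations.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a real random variable $X$ with mean $\mu$ and finite variance $\sigma^2$. If $X$ is Normal, then with probability $1-2\delta$ the error of the empirical mean is at most
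$$\frac{\sigma}{\sqrt n}\,\Phi^{-1}(1-\delta),\tag{1}$$
where $\Phi$ is the standard Normal distribution function. No estimator does better uniformly in $\mu$, so (1) is our benchmark. Under finite variance alone the empirical mean falls far short of it (Catoni, 2012).

Several estimators come close. Given $\sigma$, the M-estimator of Catoni (2012) has radius $\sigma\sqrt{2\log(1/\delta)/(n-2\log(1/\delta))}$; van Parys and Zwart (2026) study optimal estimators under known moment constraints. For unknown $\sigma$, Lee and Valiant (2022) obtain
$$(1+o(1))\,\sigma\sqrt{2\log(1/\delta)/n}$$
as $\delta\to0$ and $\log(1/\delta)/n\to0$. Rubtsov (2026) gives explicit finite-sample multipliers, and Degenne and Mathieu (2024) treat very small $\delta$. These three procedures fit their parameters on the whole sample. Any sub-Gaussian estimator must depend on $\delta$, and needs $n$ to be at least of order $\log(1/\delta)$ (Devroye et al., 2016).

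Holland (2019), building on Catoni and Giulini (2017), puts computation first. His estimators are averages of one explicit function, obtained by smoothing a soft truncation with random noise. Their radius is at best
$$\sqrt{2\,\mathbf EX^2\log(1/\delta)/n},\tag{2}$$
and the truncation scale is tuned using $\mathbf EX^2$. Centering on part of the sample brings the second moment closer to the variance, but the scale must still be supplied.

Other low-memory methods also give something up. Clipped stochastic gradient methods (Tsai et al., 2022; Das et al., 2024) use problem-dependent tuning and do not give the sharp constant. For integer data, the quantile sketch of Gupta, Singhal and Wu (2024) can compress median-of-means to a constant number of words, again with an inflated constant. Wu, Wang and Deng (2026) count the working bits needed for a prescribed accuracy and confidence.

**Our contributions.** We construct a one-pass estimator $\hat\mu$ that uses $O(1)$ registers and no information about the distribution. For an absolute constant $C$ and all $n\ge 2C\log(1/\delta)$, with probability at least $1-2\delta$,
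$$|\hat\mu-\mu|\le\frac{\sigma\,\Phi^{-1}(1-\delta/C)}{\sqrt{n-C\log(1/\delta)}}.\tag{3}$$
This replaces the second moment in (2) by the variance and removes the need to know it, at the same order of time and memory. In particular, the optimal constant $\sqrt2$ is attainable in constant memory.

The bound also sharpens that of Lee and Valiant. As $\delta\to0$,
$$\Phi^{-1}(1-\delta/C)^2=2\log(1/\delta)-\log\log(1/\delta)+O(1),$$
as in (1), whereas their analysis gives a positive multiple of $\log\log(1/\delta)$ as the second term. For small $\delta$ and $n\ge\log^2(1/\delta)$, the radius (3) is below both (2) and Catoni's known-variance radius.

The obstacle is that a summary of fixed size perturbs an estimator by a fixed fraction of the target radius. We overcome it with a dichotomy. If rare large values carry a noticeable part of the variance, the Lee–Valiant rule beats the Gaussian radius by a fixed fraction, which pays for compression. If they do not, four running sums suffice, provided that they are taken over the right window. We find that window during the pass, and finding it late is unlikely enough to pay for the observations missed.

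Section 2 defines the estimator and states the basic inequalities. Section 3 gives the guarantees and Section 4 discusses their limits. All proofs are in the appendix.

## 2 Estimator of interest

The procedure is given $n$ and an integer $L\ge1$, which plays the role of $\log(1/\delta)$. A register holds one real number. The operations are arithmetic, comparison, square root and rounding. Since real registers could conceal unlimited information, we also count bits for integer data. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Following Lee and Valiant (2022), we use the functions
$$\psi(y)=y(1-y^2)_+,\qquad \chi(y)=\min(y^2,1).$$
We also write $F(y)=y^2\chi(y)=\min(y^2,y^4)$.

### 2.1 Computation of the estimator

**Rounding.** For an integer $p\ge0$, put $[0]_p=0$. If $2^j\le|x|<2^{j+1}$, put $[x]_p=\operatorname{sign}(x)\,2^{j-p}\lfloor 2^{p-j}|x|\rfloor$. For $x\ne0$, the numbers with the same rounding as $x$ form an interval, its *cell*, and
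$$2^{-p-1}|x|<\text{length of the cell}\le2^{-p}|x|.\tag{4}$$

**Tables.** A table of capacity $k$ (Misra and Gries, 1982) holds at most $k$ keys with positive counters. An arriving key has its counter increased if it is present. If it is absent and there is room, it is inserted with counter 1. Otherwise it is dropped, all counters are decreased by 1, and entries reaching zero are erased with any data they carry.

The last operation cancels $k+1$ arrivals. Hence after $N$ arrivals, a key that arrived $f$ times has a counter $w$ (zero if absent) satisfying
$$f-N/(k+1)\le w\le f.\tag{5}$$
Ties below are broken by any fixed rule.

**Centers.** A *step* with parameters $(p,N,b)$ updates a center $\theta$. It reads averages $Z_1,\dots,Z_N$ of $b$ new observations each, and feeds the keys $[Z_i-\theta]_p$ to an empty table of capacity 7. Each entry carries the $Z_i$ that inserted it. If some final counter is at least $N/4$, then $\theta$ becomes the value carried by that entry. Otherwise $\theta$ is unchanged.

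For $m\ge96L$, the routine $\mathrm{Center}(m)$ sets $\lambda=3L$, starts from $\theta=X_1$, and runs two phases.

1. For $j=\lceil\log_2\lambda\rceil,\dots,1$, make three steps with parameters $(2^j,\lceil2j\lambda/2^j\rceil,1)$.
2. Let $I$ be the largest integer with $\lambda4^{I+1}\le m$. For $i=1,\dots,I$, make one step with parameters $(2,(I-i+1)\lambda,4^i)$.

The next two estimates are computed side by side on the same stream. They use integers $A,p_0,p_1,k$ and a negative power $\varepsilon$ of 4. All five are absolute constants, fixed in the proofs.

**The coarse estimate.** Let $n_1=\lceil\varepsilon n\rceil$ and $\theta_1=\mathrm{Center}(n_1)$. After observation $n_1$, form $N_1=L/\varepsilon^4$ blocks of length $b_1=\lfloor(n-n_1)/N_1\rfloor$. Let $Y_j$ be the sum of $X_i-\theta_1$ over block $j$, and feed the keys $[Y_j]_{p_1}$ to a table of capacity $k$. Such logarithmic bins are common in quantile sketches (Masson et al., 2019).

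From the final keys $y$ and counters $w_y$, define
$$\widetilde M(T)=T\sum_yw_y\psi(y/T),\qquad \widetilde K(T)=\sum_yw_y\chi(y/T),\qquad \widetilde M(0)=0,$$
$$\widetilde T^{\,2}=\min_u\frac{\sum_{|y|\le u}w_yy^2}{L/3-\sum_{|y|>u}w_y}.$$
Here $u$ ranges over zero and the moduli of the keys, subject to a positive denominator. Since $\widetilde K(T)$ is the minimum over all $u\ge0$ of $\sum_{|y|\le u}w_yy^2/T^2+\sum_{|y|>u}w_y$, for $T>0$ we have
$$\widetilde K(T)\ge L/3\iff T\le\widetilde T.\tag{6}$$
Put
$$\hat\mu_{\rm c}=\theta_1+\frac{\widetilde M(\widetilde T)}{N_1b_1},\qquad \rho=\frac{\sqrt\varepsilon\,L\,[\widetilde T]_0}{n},\qquad \mathcal J=[\hat\mu_{\rm c}-\rho,\ \hat\mu_{\rm c}+\rho].$$

**The fine estimate.** Let $n_0=AL$ and $\theta_0=\mathrm{Center}(n_0)$. After observation $n_0$, form $N_0=500L$ blocks of length $b_0=\lfloor(n-n_0)/N_0\rfloor$. At the end of block $j$, feed $[R_j]_{p_0}$ to a table of capacity 7, where
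$$R_j=1500\sum_{i\in\text{block }j}(X_i-\theta_0)^2.$$

Inserting a key $u$ starts a *run*, which covers the subsequent blocks for as long as the entry survives. The run retains the observations with $(X_i-\theta_0)^2\le u$. It stores only its length and the sums of $1,X_i,X_i^2,X_i^3$ over retained observations.

At the end, take the entry with the largest counter. Let $m$ be the length of its run, $S_0$ the number of observations it rejected, and $\bar x$ the mean of those it retained. With $\ell=Lm/(N_0b_0)$, put
$$\hat\mu_{\rm f}=\bar x-\frac{\ell/3-S_0}{m}\cdot\frac{\sum_{\rm retained}(X_i-\bar x)^3}{\sum_{\rm retained}(X_i-\bar x)^2}.\tag{7}$$
If this is undefined, put $\hat\mu_{\rm f}=\theta_0$. The correction is modeled on the third-moment interpretation that Lee and Valiant give of their estimator.

**Output.** The estimate $\hat\mu$ is the point of $\mathcal J$ nearest to $\hat\mu_{\rm f}$.

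### 2.2 Two deviation bounds at a fixed scale

The case $\kappa=0$ of inequality (8) below is the key inequality of Lee and Valiant (2022), and the factorization used in its proof is also theirs. What we add are the three terms containing $\kappa$, which later pay for all our approximations.

**Lemma 1.** Fix $a_1\in(1,\sqrt{12})$. There is $\kappa>0$ such that for all $a\in[1,a_1]$ and $y\in\mathbb R$, with $d=a^2/2-3$ and $\beta=3a^2/(12-a^2)$,
$$\exp\{a\psi(y)+d\chi(y)+\kappa\chi(y)^2+\kappa d^2\chi(y)\}\le1+ay+\beta y^2-\kappa F(y).\tag{8}$$
For $0<a\le1$ and $y\in\mathbb R$,
$$\exp\{a\psi(y)-1.4\chi(y)\}\le1+ay+a^2y^2/3.\tag{9}$$

Let $Y_1,\dots,Y_N$ be independent copies of any $Y$ with $N\,\mathbf EY^2\le V$, where $V>0$. Fix a real $\ell>0$, put $s=\sqrt{3V/\ell}$, and define
$$M(T)=T\sum_i\psi(Y_i/T),\qquad K(T)=\sum_i\chi(Y_i/T),$$
$$Q(T)=\sum_i\chi(Y_i/T)^2,\qquad W(T)=N\,\mathbf EF(Y/T).$$

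**Lemma 2.** There are absolute constants $\kappa,c_0>0$ such that the following hold.

(a) Fix $T\in[s/4,110s]$ and $t\in\mathbb R$. Let $a>0$ solve $(12-a^2)/a=\sqrt6\,s/T$, and put $d=a^2/2-3$. Except with probability $2e^{-\ell-t}$,
$$|M(T)-N\mathbf EY|\le\sqrt{2\ell V}+\frac Ta\Big\{t+|d|\,|K(T)-\ell/3|-\kappa\big(d^2K(T)+Q(T)+W(T)\big)\Big\}.$$
If also $\mathbf EY=0$, $N\mathbf EY^2=V$ and $W(s)\le c_0\ell$, the exceptional probability is at most $Ce^{-\ell-t}/\sqrt\ell$.

(b) Fix $T\in(0,s/4]$ and $t\ge0$. Except with probability $2e^{-\ell-t}$,
$$|M(T)-N\mathbf EY|\le0.99\sqrt{2\ell V}+s\big\{t+(K(T)-\ell/3)_+\big\}.$$

## 3 Theoretical analysis

Until Theorem 7 we assume $\sigma>0$. Define
$$r=\sigma\sqrt{\frac{2L}{n}},\qquad s_*=\sigma\sqrt{\frac{3n}{L}},\qquad \omega=\frac nL\,\mathbf EF\Big(\frac{X-\mu}{s_*}\Big)\le\frac13.$$
The number $\omega$ is small when nearly all of the variance comes from deviations well below $s_*$. It appears only in the analysis.

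### 3.1 The centers

As in Holland (2019), part of the sample is spent on centering. Accuracy up to a constant factor is enough here.

**Lemma 3.** The routine $\mathrm{Center}(m)$ reads at most $m$ observations. Except with probability $9e^{-2L}$, its output satisfies $(\theta-\mu)^2\le C_1\sigma^2L/m$, where $C_1=2\cdot10^7$.

### 3.2 The coarse estimate

**Proposition 4 (Deviation bounds).** For every sufficiently small $\varepsilon$ there are $p_1,k,C_\varepsilon$, depending only on $\varepsilon$, with the following property. If $n\ge C_\varepsilon L$, then except with probability $C_\varepsilon e^{-(1+\varepsilon)L}$:

1. $\mathcal J$ intersects $[\mu-r,\mu+r]$;
2. every point of $\mathcal J$ is within $(1-c\omega+C\sqrt\varepsilon)\,r$ of $\mu$.

The constants $c,C$ do not depend on $\varepsilon$.

### 3.3 The fine estimate

We first consider a run whose window and starting time are fixed.

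**Lemma 5.** There are absolute constants $\gamma,\eta_0,C>0$ with the following property. Let $\ell\ge1/2$, $m\ge C\ell$ and $s=\sigma\sqrt{3m/\ell}$, and suppose that $m\,\mathbf EF((X-\mu)/s)\le\eta_0\ell$. Out of $m$ observations, retain those in a fixed interval $[\mu-T_-,\mu+T_+]$ with $|T_\pm/s-1|\le\gamma$. Then, except with probability $Ce^{-\ell}/\sqrt\ell$, the expression (7) is defined and lies within $(1+C\ell/m)\,\sigma\sqrt{2\ell/m}$ of $\mu$.

A fixed relative error $\gamma$ in the window therefore costs nothing in the leading constant. This is why keys of fixed precision suffice.

**Proposition 6 (Deviation bounds).** There are absolute constants $A,p_0,\eta,C$ such that, if $\omega\le\eta$ and $n\ge CL$,
$$\mathbf P\{|\hat\mu_{\rm f}-\mu|>(1+CL/n)\,r\}\le Ce^{-L}/\sqrt L.$$

### 3.4 The combined estimator

**Theorem 7 (Deviation bounds and computation).** There is an absolute constant $C$ such that, for all integers $L\ge1$ and $n\ge2CL$ and every distribution with finite variance,
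$$\mathbf P\left\{|\hat\mu-\mu|>\sigma\sqrt{\frac{2L}{n-CL}}\right\}\le\frac{Ce^{-L}}{\sqrt L}.\tag{10}$$
The estimator is deterministic and makes one pass, with at most $C$ registers and $Cn$ operations. If the observations are integers in $[-2^B,2^B]$, it can be computed exactly with $O(B+\log n)$ bits.

**Corollary 8.** There is an absolute constant $C$ such that, for $0<\delta\le1/2$ and $n\ge2C\log(1/\delta)$, a choice of $L$ depending only on $\delta$ gives (3) with probability at least $1-2\delta$.

**Remark 9 (Optimality).** The loss of order $\log(1/\delta)$ observations in (3) is necessary even with unlimited memory. Let $\log(1/\delta)=\alpha n$ and $n\to\infty$. By Degenne and Mathieu (2024, Theorem 10), any radius $\sigma x_n$ valid for all finite-variance distributions has $\liminf x_n^2\ge e^{2\alpha}-1\ge2\alpha(1+\alpha)$. A bound of the form (3) with $n-D\log(1/\delta)$ under the root has $x_n^2\to2\alpha/(1-D\alpha)$. Letting $\alpha\to0$ forces $D\ge1$.

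As for memory, suppose that the right side of (10) is below 1. A deterministic estimator satisfying (10) needs at least $2^B$ distinct outputs to handle point masses, and at least $c\sqrt{n/L}$ to handle Bernoulli distributions. So $\Omega(B+\log(n/L))$ bits are necessary. This matches Theorem 7 when, for instance, $L\le n^{0.99}$.

## 4 Conclusions and discussion

Up to constant factors, the time and memory of a running average suffice for the optimal Gaussian constant under unknown finite variance. They also suffice for the second-order term of the Gaussian quantile.

The result is theoretical, and we report no experiments. The absolute constants produced by the proof are very large, especially the capacity $k$, so the simpler estimators of Holland (2019) may well be preferable at moderate sample sizes. As in that work, $n$ and the confidence level are fixed in advance. We have not determined whether knowledge of $n$ can be dropped, or whether $\delta/C$ can be replaced by $\delta$ in (3), while keeping memory constant.

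## A Technical appendix

### A.1 Proofs of results in the main text

Besides the inequalities of Hoeffding and Berry–Esseen, we use two standard bounds for independent summands and $u>0$.

- If the summands lie in $[0,1]$ with total mean at most $v$, their sum is at least $u$ with probability at most $(ev/u)^u$ (Chernoff).
- If they are centered and bounded by 4, with total variance at most $v$, their sum has modulus at least $u$ with probability at most $2(ev/(4u))^{u/4}$ (Bennett).

**Proof of Lemma 1.** Let $q(y)=1+ay+\beta y^2$. Its minimum is $a^2/12$, attained at $-(12-a^2)/(6a)$. Put $g=\log q-a\psi-d\chi$ and $h=-2d/(3a)$. Then $g(0)=0$, and expanding both sides verifies that
$$g'(y)=\frac{3a\beta\,y\,(y+2/a)\,(y+h)^2}{q(y)},\qquad|y|<1.\tag{11}$$
For $|y|\ge1$ we have $g=\log q-d$.

We first show that $g(y)>0$ for $y\ne0$. On $(0,\infty)$ the function is increasing. By (11), it is positive on $[-1,0)$ as soon as $g(-1)>0$, and this is automatic if $a\le2$.

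If $a>2$, then $-1<d<3$, $\beta=3+6d/(3-d)$, and $a=\sqrt{6+2d}\le\frac52(1+d/6)$. Hence
$$q(-1)\ge\frac32+\frac{19d}{12}+\frac{2d^2}{3-d}.$$
For $d\ge0$ the last term equals $6\sum_{j\ge2}(d/3)^j\ge\sum_{j\ge2}d^j/j!$, so $q(-1)>e^d$. For $-1<d<0$, convexity gives $e^d\le1+0.6d$, so $q(-1)-e^d\ge\frac12(1+d)^2-d/60>0$. In both cases $g(-1)>0$.

Now let $y<-1$. If $a^2\ge3$, the minimizer of $q$ lies in $(-1,0)$, so $g(y)\ge g(-1)>0$. If $1\le a^2\le3$, then $g(y)\ge\log(a^2/12)+3-a^2/2$. This is concave in $a^2$ and positive at both endpoints.

Next we quantify the positivity, with constants depending only on $a_1$. On $|y|\le1/2$ we have $y+2/a>0.07$, so (11) gives
$$g(y)\ge c\int_0^yu(u+h)^2\,du=cy^2\Big(\frac{y^2}4+\frac{2hy}3+\frac{h^2}2\Big)\ge c'y^2(y^2+d^2),$$
because the quadratic form is positive definite. On $|y|\ge1/2$, the function $g$ is positive, jointly continuous in $(a,y)$, and tends to infinity with $|y|$ uniformly in $a$. It is therefore at least some $c>0$ there.

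Thus $g\ge2\kappa_1(\chi^2+d^2\chi)$ everywhere, for some $\kappa_1\in(0,1]$. For $\kappa\le\kappa_1$, the left side of (8) is at most $qe^{-\kappa_1\chi^2}\le q-\kappa_1q\chi^2/2$. Since $q\ge c(1+y^2)$ and $(1+y^2)\chi^2\ge F$, inequality (8) holds for small enough $\kappa$.

For (9), the right side is always at least $1/4>e^{-1.4}$, which settles $|y|\ge1$. Also $\log(1+z+z^2/3)\ge z-z^2/6$, since the difference vanishes at zero and has derivative $z^3/(9+9z+3z^2)$. For $|y|\le1$, combine this with $a\psi(y)-1.4y^2\le ay-0.4y^2$. ∎

**Proof of Lemma 2.** (a) The range of $T$ puts $a$ in $[1,a_1]$ for an absolute $a_1<\sqrt{12}$. Let $f(y)$ be the exponent in (8), and put $\xi_i=f(Y_i/T)$. By (8),
$$\mathbf Ee^{\sum\xi_i}\le e^{\Lambda},\qquad \Lambda=aN\mathbf EY/T+\beta V/T^2-\kappa W(T).$$
So $\sum\xi_i\le\Lambda+\ell+t$ except with probability $e^{-\ell-t}$. The choice of $a$ gives
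$$\frac Ta\Big(\ell-\frac{d\ell}3\Big)=\frac{\beta V}{aT}=\sqrt{\ell V/2}.$$
Rearranging yields the upper bound on $M(T)-N\mathbf EY$. Applying the same argument to $-Y$ yields the lower bound.

For the refinement we use the classical tilting argument, as in Polyanskiy et al. (2010, Lemma 47). We have $|f|\le C$, $|f(y)-ay|^2\le CF(y)$ and $W(T)\le4^4W(s)$. For small $c_0$, therefore,
$$\sqrt{N\operatorname{Var}\xi_1}\ge a\sqrt V/T-C\sqrt{W(s)}\ge c\sqrt\ell.$$
Tilt each $\xi_i$ by the density $e^{\xi_i}/\mathbf Ee^{\xi_i}$. This density is bounded below, so the tilted sum has variance at least $c\ell$. Its summands are bounded, so by Berry–Esseen every unit interval has tilted probability at most $C/\sqrt\ell$. Summing over the unit intervals above $u$ gives
$$\mathbf P\Big\{\sum\xi_i>u\Big\}\le Ce^{\Lambda-u}/\sqrt\ell.$$
Take $u=\Lambda+\ell+t$, and repeat for $-Y$.

(b) Use (9) with $a=T\sqrt{4.4\ell/V}=\sqrt{13.2}\,T/s\le1$. Markov's inequality, for each sign, gives
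$$|M(T)-N\mathbf EY|\le\frac Ta\big(\ell+t+1.4K(T)\big)+\frac{aV}{3T}
=\frac23\sqrt{4.4\ell V}+\frac{s\,\{t+1.4(K(T)-\ell/3)\}}{\sqrt{13.2}}.$$
Finally, $\frac23\sqrt{4.4}<0.99\sqrt2$. ∎

**Proof of Lemma 3.** Consider one step, conditionally on the past. Let $D$ and $D'$ be the values of $|\theta-\mu|$ before and after it. Put $h=2^{p+2}\sigma/\sqrt b$, and call $Z_i$ good if $|Z_i-\mu|\le h$. By Chebyshev's inequality and a union bound over subsets, fewer than $N/4$ values are bad, except with probability $2^N4^{-(p+2)N/4}=2^{-pN/2}$. Suppose that fewer than $N/4$ are bad.

If the center is replaced, its new value shares a key with a good value. By (4), $D'\le h+2^{-p}(D+h)$.

If $D\ge(2^{p+2}+1)h$, every cell meeting $[\mu-\theta-h,\mu-\theta+h]$ is longer than $2h$. The good values then have at most two keys. By (5), one of these has counter above $3N/8-N/8=N/4$, and the center is replaced.

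In all cases, therefore,
$$D'\le2^{-p}D+5\cdot2^ph=2^{-p}D+20\cdot4^p\sigma/\sqrt b.\tag{12}$$

In the first phase, we claim that $D\le40\cdot16^p\sigma$ before the three steps of precision $p$. Initially this fails with probability at most $2^{-\lambda}$, by Chebyshev's inequality. Since $p\ge2$, three uses of (12) give
$$D\le40\cdot2^p\sigma+27\cdot4^p\sigma\le40\cdot16^{p/2}\sigma.$$
This proves the claim by induction, and leaves $D\le640\sigma$ at the end of the phase.

In the second phase, (12) reads $D'\le D/4+320\sigma2^{-i}$. So $D\le640\sigma2^{-i}$ after step $i$. As $2^{-I}<4\sqrt{\lambda/m}$, the stated accuracy follows.

The total failure probability is at most $2^{-\lambda}+4\sum_{j\ge1}2^{-j\lambda}\le9e^{-2L}$. The start and the first phase read at most $1+12\lambda+3\lceil\log_2\lambda\rceil\le16\lambda\le m/2$ observations. The second phase reads at most $\frac{16}9\lambda4^I\le m/2$. ∎

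**Proof of Proposition 4.** Write $N=N_1$ and $b=b_1$. Take $\varepsilon\le1/C_1$, and take $C_\varepsilon$ so large that $n_1\ge96L$ and $(1-2\varepsilon)n\le Nb\le(1-\varepsilon)n$.

Condition on a center satisfying Lemma 3. Then $b(\mu-\theta_1)^2\le\varepsilon^2\sigma^2$, so the block sums are i.i.d. with $N\mathbf EY^2\le n\sigma^2$. We use Lemma 2 with $V=n\sigma^2$, $\ell=L$ and $s=s_*$. We measure all quantities in units of $s_*$, so that $V=L/3$ and $nr=\sqrt{2/3}\,L$. The properties of rounding used below do not depend on the unit.

*Step 1: block sums inherit the tail contribution.* We show that
$$W(1)\ge c\omega L-C\varepsilon L.\tag{13}$$
The function $G(y)=\cos y-1+y^2/2$ is convex, with $cF\le G\le F$ and $|G'(y)|\le2|y|$. Let $U=X-\mu$, let $S$ be a sum of $b$ independent copies of $U$, and put $v=\mathbf ES^2\le L/(3N)\le\varepsilon$. For $\phi=\mathbf Ee^{\mathrm iU}$,
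$$|\phi^b-1-b(\phi-1)|\le b^2|\phi-1|^2/2\le v^2/8.$$
Taking real parts gives $\mathbf EG(S)\ge b\,\mathbf EG(U)-v^2/8$.

Now $Y$ has the law of $S+\zeta$ for a constant $|\zeta|\le\varepsilon\sqrt v$. By convexity, $\mathbf EG(Y)\ge\mathbf EG(S)-2\varepsilon v$. Multiplying by $N$ proves (13).

*Step 2: compression.* Put $\nu=\varepsilon^5$, so that $N\nu=\varepsilon L$. Choose $H=H(\varepsilon)\ge1$ with $(e/(3\varepsilon H^2))^\varepsilon\le e^{-2}$. By the Chernoff bound, except with probability $2e^{-2L}$,
$$\#\{j:|Y_j|>H\}\le\varepsilon L\qquad\text{and}\qquad K(110)\le L/4.$$
For the second statement we used $\mathbf EK(110)\le L/36300$ and $4e/36300<e^{-8}$.

Choose $p_1$ with $2^{-p_1}\le\nu$. The numbers with modulus in $(\nu^2,H]$ have at most $\Gamma=2^{p_1+1}(\log_2(H/\nu^2)+2)$ keys. Choose $k\ge\Gamma/\nu$.

For $T\in[\nu,110]$, let $\varphi(y)$ be either $T\psi(y/T)$ or $\chi(y/T)$. This function is Lipschitz, with $|\varphi|\le C$ and $|y\varphi'(y)|\le C$ almost everywhere. Also $|\varphi(y)|\le\nu$ for $|y|\le\nu^2$.

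For each key $y$, regard $w_y$ of its block sums as kept and the others as lost. Rounding the kept ones changes their total contribution by at most $CN2^{-p_1}\le C\varepsilon L$. The lost ones of modulus at most $\nu^2$ contribute at most $N\nu$. By (5), the remaining lost ones number at most $\Gamma N/k+\varepsilon L\le2\varepsilon L$. Hence
$$|\widetilde M(T)-M(T)|+|\widetilde K(T)-K(T)|\le C\varepsilon L\quad\text{for all }T\in[\nu,110].\tag{14}$$
For small $\varepsilon$ this gives $\widetilde K(110)<L/3$, so $\widetilde T<110$ by (6).

*Step 3: the random scale.* Take a grid in $[\nu,110]$ that contains $\nu$, $1/4$ and $110$ and has spacing at most $\nu$ in $\log T$. Its size can be bounded in terms of $\varepsilon$ alone. Apply Lemma 2 with $t=\varepsilon L$ at every grid point, using part (b) up to $1/4$ and part (a) above it. The total failure probability is at most $C_\varepsilon e^{-(1+\varepsilon)L}$.

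Let $T$ be the least grid point with $T\ge\widetilde T$. Both $M$ and $K$ are $CN$-Lipschitz in $\log T$ on $[\nu,110]$. If $\widetilde T<\nu$, then $|\widetilde M(\widetilde T)|$ and $|M(\nu)|$ are both at most $N\nu$. Together with (6) and (14), these facts give in all cases
$$|\widetilde M(\widetilde T)-M(T)|\le C\varepsilon L,\qquad K(T)\le L/3+C\varepsilon L.$$
If $\widetilde T\ge\nu$, then $\widetilde K(\widetilde T)=L/3$, and so also $|K(T)-L/3|\le C\varepsilon L$.

Now $\hat\mu_{\rm c}-\mu=(\widetilde M(\widetilde T)-N\mathbf EY)/(Nb)$, and $W(T)\ge110^{-4}W(1)$. Lemma 2 and (13) yield
$$|\hat\mu_{\rm c}-\mu|\le\begin{cases}(0.99+C\varepsilon)\,r,&\widetilde T\le1/4,\\(1-c\omega+C\varepsilon)\,r,&\widetilde T>1/4.\end{cases}$$

For small $\varepsilon$, the first case puts $\hat\mu_{\rm c}$ itself within $r$ of $\mu$. In the second case $\rho\ge\sqrt\varepsilon\,r/8\ge C\varepsilon r$. This proves assertion 1. Assertion 2 follows, after reducing $c$, from $\rho\le135\sqrt\varepsilon\,r$ and $\omega\le1/3$. ∎

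**Proof of Lemma 5.** Normalize so that $\mu=0$ and $s=1$, and put $V=m\sigma^2=\ell/3$. We use the notation of Lemma 2 with $Y_i=X_i$ and $N=m$. Assume $\gamma\le1/10$ and $\eta_0\le c_0$. For $j\ge1$, let $S_j$ be the sum of $X_i^j$ over retained observations.

*Step 1: the fitted scale.* The window contains $[-1/2,1/2]$ and is contained in $[-2,2]$. Since $W(1)\le\eta_0\ell$, each of $\mathbf ES_0$, $|\mathbf ES_2-V|$, $\operatorname{Var}S_0$ and $\operatorname{Var}S_2$ is at most $16\eta_0\ell$. If $\eta_0$ is small enough in terms of $\gamma$, Bennett's inequality gives
$$S_0\le\gamma V,\qquad|S_2-V|\le\gamma V,$$
except with probability $4e^{-2\ell}$. On this event define
$$M_0(T)=S_1-S_3/T^2,\qquad K_0(T)=S_0+S_2/T^2,\qquad \widehat T^{\,2}=\frac{S_2}{V-S_0}.$$
Then $K_0(\widehat T)=\ell/3$ and $|\widehat T-1|\le2\gamma$.

*Step 2: comparison with a fixed scale.* Consider the points $T_i=1+i\gamma/\sqrt\ell$, for the integers $i$ with $|T_i-1|\le3\gamma$. Let $T=T_i$ be the one nearest to $\widehat T$, and write $Q=Q(T)$. Until $\gamma$ is fixed below, the constants do not depend on it.

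An observation contributes equally to $(M_0(T),K_0(T))$ and to $(M(T),K(T))$, unless it lies in exactly one of the window and $[-T,T]$. In that case its modulus is within $3\gamma$ of 1. Its contributions then differ by at most $C\gamma$, and it adds at least $c$ to $Q$. Therefore
$$|M_0(T)-M(T)|+|K_0(T)-K(T)|\le C\gamma Q.$$
Since retained observations are bounded by 2, we also have $S_4\le CQ$ and $K(T)\ge cS_2\ge c\ell$. Hence $|S_3|\le\sqrt{S_2S_4}\le C\sqrt{\ell Q}$. Using $|T-\widehat T|\le\gamma/\sqrt\ell$, we obtain
$$|M_0(\widehat T)-M(T)|\le C\gamma(1+Q),\qquad|K(T)-\ell/3|\le C\gamma(Q+\sqrt\ell).$$

The parameter $d$ of Lemma 2 is a smooth function of $T$ with positive derivative, and it vanishes at $T=1$. So $|d|$ lies between two constant multiples of $|i|\gamma/\sqrt\ell$. If the inequality of Lemma 2(a) holds at $T_i$ with $t=t_i$, it follows that
$$|M_0(\widehat T)|\le\sqrt{2\ell V}+\frac Ta\Big\{t_i+C'\gamma+C'\gamma^2|i|-c'\gamma^2i^2+(C'\gamma-\kappa)Q\Big\}$$
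for absolute constants $c',C'$.

Fix $\gamma\le\kappa/C'$, and then fix $\eta_0$. Set $t_i=c'\gamma^2i^2-C'\gamma^2|i|-C'\gamma$, so that the expression in braces is nonpositive. The series $\sum_{i\in\mathbb Z}e^{-t_i}$ converges to an absolute constant. A union bound with the refined probability in Lemma 2(a) gives
$$|M_0(\widehat T)|\le\sqrt{2\ell V},\tag{15}$$
except with total probability $Ce^{-\ell}/\sqrt\ell$.

*Step 3: centering at $\bar x$.* By (15) and $|S_3|\le2S_2$, we have $|S_1|\le2\ell$. Hence $\bar x=S_1/(m-S_0)=O(\ell/m)$, and $\bar x-S_1/m=O(\ell^2/m^2)$. For $m\ge C\ell$, the ratio of central sums in (7) is defined and equals
$$\frac{S_3-3\bar xS_2+2\bar x^2S_1}{S_2-\bar xS_1}=\frac{S_3}{S_2}+O(\ell/m).$$
So (7) equals $M_0(\widehat T)/m+O(\ell^2/m^2)$. The claim follows from (15), because $\sqrt{2\ell V}/m=\sigma\sqrt{2\ell/m}=\sqrt{2/3}\,\ell/m$. ∎

**Proof of Proposition 6.** Choose $p_0$ with $2^{-p_0}\le\gamma/4$. Let $\eta\le\min(\eta_0/4,\gamma/2)$ be a small constant, fixed below, and put $A=\lceil C_1/\eta^2\rceil$. By Lemma 3 we may condition on a center with $|\theta_0-\mu|\le\eta\sigma$.

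Write $N=N_0$, $b=b_0$ and $s=\sigma\sqrt{3Nb/L}$, so that $s^2=1500\,b\sigma^2$. For $n\ge CL$ we have $Nb\ge n-(A+500)L\ge n/2$. Hence $U=(X-\mu)/s$ satisfies
$$\mathbf EF(U)\le4\eta L/n.\tag{16}$$

*Step 1: likely keys give valid windows.* By (16), $b\,\mathbf EF(U)\le\eta$. Splitting according to whether $|U|\le1$, and bounding the first part by its standard deviation, gives
$$\mathbf E\Big|\sum_{i=1}^b(U_i^2-\mathbf EU^2)\Big|\le\sqrt\eta+2\eta.$$
Also $\mathbf E|(X-\theta_0)^2-(X-\mu)^2|\le3\eta\sigma^2$. Thus $\mathbf E|R_j/s^2-1|\le C\sqrt\eta$.

Fix $\eta$ so small that $|R_j/s^2-1|\le2^{-p_0-3}$ with probability at least $0.99$. By (4), this range produces at most two keys. Each such key $u$ has $|\sqrt u/s-1|\le\gamma/2$. As $|\theta_0-\mu|\le\gamma s/2$, its window satisfies the condition of Lemma 5.

Call a key *heavy* if it has probability at least $1/5$. Heavy keys are among the two just described. One of them has probability at least $0.495$, while all non-heavy keys together have probability at most $0.21$.

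By Hoeffding's inequality, except with probability $2e^{-2L}$, the likeliest key arrives at least $0.45N$ times and non-heavy keys arrive at most $0.3N$ times in total. Since $0.45-1/8>0.3$, (5) shows that the selected key is then heavy.

*Step 2: late starts are unlikely.* Fix a heavy key $u$, and let $E_{u,j}$ be the event that it is inserted at block $j$. On this event $u$ is absent after $j-1$ blocks, so by (5) it has arrived at most $(j-1)/8$ times. Hoeffding's inequality gives
$$\mathbf P(E_{u,j})\le e^{-(j-1)/100}.$$
In particular, a heavy key is inserted after block $N/2$ with probability at most $Ce^{-2L}$.

*Step 3: summing over starting times.* For $j\le N/2$, consider the run with key $u$ on blocks $j+1,\dots,N$, whether or not the procedure performs it. It is independent of $E_{u,j}$. Its parameters are
$$m=(N-j)b,\qquad \ell=L-j/500\ge L/2,\qquad \ell/m=L/(Nb).$$
By (16), Lemma 5 applies, with the same $s$ for every $j$. The radius it gives does not depend on $j$, and is at most $(1+CL/n)r$. The failure probability is at most $Ce^{-L+j/500}/\sqrt L$.

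The selected run begins at the last insertion of the selected key. By independence and a union bound, the total failure probability is therefore at most
$$Ce^{-2L}+2\sum_{j\ge1}e^{-(j-1)/100}\cdot\frac{Ce^{-L+j/500}}{\sqrt L}\le\frac{C'e^{-L}}{\sqrt L}.\qquad∎$$

**Proof of Theorem 7.** If $\sigma=0$, then almost surely $\theta_1=\mu$, $\widetilde T=0$ and $\hat\mu=\mu$.

Let $\sigma>0$, and take $\eta$ from Proposition 6. Fix $\varepsilon$ so small that Proposition 4 applies and its constants satisfy $C\sqrt\varepsilon\le c\eta$. Since $\varepsilon$ is now absolute, the failure probability in Proposition 4 is at most $Ce^{-L}/\sqrt L$. We work outside the exceptional events.

If $\omega>\eta$, all of $\mathcal J$ lies within $r$ of $\mu$, and so does $\hat\mu$.

If $\omega\le\eta$, put $r'=(1+CL/n)r$. The interval $[\mu-r',\mu+r']$ contains $\hat\mu_{\rm f}$ by Proposition 6, and contains a point of $\mathcal J$ by Proposition 4. The estimate $\hat\mu$ lies between these two points, so $|\hat\mu-\mu|\le r'$.

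Since $(1+x)^2\le1/(1-2x)$ for $0\le x<1/2$, we obtain (10) after enlarging $C$.

The procedure maintains a bounded number of tables, each of bounded capacity and with a bounded number of registers per entry. Each observation causes a bounded number of operations, as do the final formulas. Computing the schedule takes $O(\log n)$ operations.

For integer data, every center is an average of at most $n$ observations. In the first phase of Center, the centers and keys are integers of modulus at most $2^{B+1}$. All other keys have bounded precision. Hence all keys, counters and running sums are rationals with $O(B+\log n)$ bits. The final formulas involve boundedly many operations on such rationals, and both $\widetilde M(\widetilde T)$ and $[\widetilde T]_0$ can be computed exactly from $\widetilde T^{\,2}$. ∎

**Proof of Corollary 8.** Let $C_0\ge3$ be a valid constant in Theorem 7. Let $L$ be the least positive integer with $C_0e^{-L}/\sqrt L\le2\delta$. Then $2\le L\le C\log(1/\delta)$. By minimality and the standard lower bound on the Normal tail,
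$$1-\Phi(\sqrt{2L})\ge ce^{-L}/\sqrt L\ge\delta/C.$$
So $\sqrt{2L}\le\Phi^{-1}(1-\delta/C)$, and (10) implies (3) after enlarging $C$. ∎
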